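# Temporal Difference Methods for Signed Linear Systems: The Exact Cost of the Sign Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many samples are needed to solve the projected equation of a linear system $x=Ax+b$ whose matrix has entries of both signs. The convergence theory of LSTD($\lambda$) requires $\lambda|A|$ to be substochastic. Beyond this condition, we find the dimension-free minimax error up to logarithmic factors, both for algorithms that follow trajectories and for arbitrary adaptive algorithms. Suppose $A$ has operator norm at most $\sigma<1$ and its importance weights are bounded by $\rho$. Trajectories attain the Monte Carlo exponent $1/2$ exactly when $\lambda\rho\le1$. Adaptive sampling of rows and columns attains it exactly when $\lambda^2\sigma\rho\le1$. For self-adjoint matrices, we determine the minimax error for every continuous function of $A$. The upper bounds use a branching estimator. The lower bounds realize Gaussian processes on trees as finite signed matrices.

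**Keywords:** temporal difference methods, projected equations, Monte Carlo linear algebra, sign problem, minimax rates

**Contents**

1. Introduction
2. Notation and Background
3. Main Results
4. Applications and Extensions
5. Discussion

## 1 Introduction

We study the approximate solution, by simulation, of a large linear fixed point equation
$$x=Ax+b,\qquad x\in\Re^n.$$
Bertsekas and Yu [BY09] proposed treating this problem with temporal difference (TD) methods. The indices act as states and are sampled by a Markov chain with transition matrix $P$ and steady-state distribution $\xi$. Given an $n\times d$ feature matrix $\Phi$ and a parameter $\lambda$, the approximate solution is $\Phi r^*$, where
$$\bar Cr^*+\bar b=0,\qquad \bar b=\Phi'\Xi(I-\lambda A)^{-1}b,\qquad \bar C=\Phi'\Xi(I-\lambda A)^{-1}(A-I)\Phi, \tag{1}$$
and $\Xi=\operatorname{diag}(\xi)$. The LSTD($\lambda$) algorithm estimates $\bar b$ and $\bar C$ along a trajectory, using products of the importance weights $a_{ij}/p_{ij}$. Off-policy evaluation is the case in which $A$ is a discounted transition matrix.

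Yu [Yu10] proved almost sure convergence in that case. She also showed how the analysis extends to signed matrices when $\lambda|A|$ is strictly substochastic [Yu10, Sec. 5]. Later convergence results for unbounded traces, such as [Yu15, MCLZ26], concern nonnegative weights.

A condition on $|A|$ ignores cancellation. A matrix may be a strong Euclidean contraction, so that (1) is well conditioned, and yet have large absolute row sums. The sampled products then grow while their expectations decay. This is the sign problem. It already limits the method of Ulam and von Neumann [FL50], whose variance cannot be controlled by any choice of $P$ once the spectral radius of $|A|$ exceeds one [JML13]. We ask what simulation can achieve in this range, by any algorithm, at a cost independent of $n$.

Suppose that $A$ has norm at most $\sigma<1$ in the $\xi$-weighted Euclidean space, that $|a_{ij}|\le\rho p_{ij}$, and that $\lambda\rho>1$. We prove that the minimax error for $r^*$ after $N$ queries is $N^{-\gamma}$ up to logarithmic factors, with the following exponents $\gamma$.

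| Class of matrices | Trajectories | Adaptive row sampling | Adaptive row and column sampling |
|---|---|---|---|
| General | $\omega_{\rm g}/2$ | $\omega_{\rm g}/2$ | $\min\{\omega_{\rm g},1/2\}$ |
| Self-adjoint | $\omega_{\rm sa}/2$ | $\min\{\omega_{\rm sa},1/2\}$ | $\min\{\omega_{\rm sa},1/2\}$ |

Here
$$\omega_{\rm g}=\frac{\ln(1/(\lambda\sigma))}{\ln(\rho/\sigma)},\qquad \omega_{\rm sa}=\frac{\mathcal J(1/\lambda)}{\mathcal J(\rho)},\qquad \mathcal J(x)=\int_\sigma^x\frac{dt}{\sqrt{(t^2-\sigma^2)(\rho^4-\sigma^2t^2)}}. \tag{2}$$
For example, let $\lambda=1$, $\sigma=1/2$ and $\rho=2$. The best trajectory method has error about $N^{-1/4}$, while branching along rows and columns restores $N^{-1/2}$.

The adaptive lower bounds allow unlimited computation and queries to arbitrary matrix entries. They therefore cover splitting, resampling and cancellation of walkers. For self-adjoint matrices, the table is a special case of a formula valid for every continuous matrix function (Theorems 3.1 and 3.2).

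The closest lower bounds come from the study of sublinear algorithms. Andoni, Krauthgamer and Pogrow [AKP19] separated diagonally dominant systems from general positive semidefinite ones. Montanaro and Shao [MS24] showed that the classical query complexity of functions of sparse Hermitian matrices is exponential in approximate degree, with a gap in the constant of the exponent. Those works concern single entries and are parametrized by sparsity, so their classes differ from ours. For nonnegative importance weights, Hu and Wager [HW23] obtained minimax polynomial rates from trajectories under partial observation. We know of no earlier matching bounds for adaptive sampling of signed systems.

On the algorithmic side, analytic continuation of the Neumann series is classical [Sab91], and polynomial approximation has been combined with signed walks in [AGSS23]. Variance reduction by sequential correction is reviewed in [PS26]. Multiplying separately averaged parts of a path is an idea of Lüscher and Weisz [LW01], and randomized levels of effort appear in [RG15]. Our estimator adds a sequential choice of the number of branches, which is needed because the operator norm controls only second moments. For the lower bounds, we use the duality between estimation and optimal recovery [Don94], together with a coupling that bounds the information available to any adaptive exploration.

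Section 2 specifies the model. Section 3 proves the bounds for general matrix functions. Section 4 derives the table, and Section 5 discusses its scope.

## 2 Notation and Background

Let $\langle x,y\rangle=\sum_i\xi_ix_iy_i$. We write $\|A\|$ for the associated operator norm, $A^*$ for the adjoint, and a prime for transposition. Fix $0<\sigma<\rho$ and put $\theta=\sigma/\rho$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\sigma,\rho$. The number of queries $N$ is assumed larger than such a constant.

**Assumption 2.1.** *The matrix $P$ is irreducible, with steady-state distribution $\xi$. The real matrix $A$ satisfies $\|A\|\le\sigma$ and $|a_{ij}|\le\rho p_{ij}$ for all $i,j$. The vectors $\phi,b$ have entries in $[-1,1]$.*

The *general class* consists of all such systems, in all dimensions. The *self-adjoint class* also requires $A=A^*$. Define
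$$E=\{z\in\mathbb C:|z|\le\sigma\}\quad\text{or}\quad E=[-\sigma,\sigma],$$
respectively, and write $\|q\|_F=\sup_F|q|$. By von Neumann's inequality or the spectral theorem, every polynomial $q$ satisfies
$$\|q(A)\|\le\|q\|_E,\qquad \|q(A^*)\|\le\|q\|_E. \tag{3}$$
Thus $f(A)$ is defined whenever $f$ is a uniform limit on $E$ of real polynomials. We consider only such functions. In the self-adjoint case, they are all the continuous real functions on $E$. The quantity to be estimated is $\langle\phi,f(A)b\rangle$.

An algorithm knows $n,\sigma,\rho,f$ and may make four kinds of queries:

- (a) draw an index from $\xi$;
- (b) name $i$ and draw $j$ with probability $p_{ij}$;
- (c) name $j$ and draw $i$ with probability $\xi_ip_{ij}/\xi_j$;
- (d) name both $i$ and $j$.

Queries (b)–(d) reveal $a_{ij}$ and $p_{ij}$. Every query also reveals the entries of $\xi,\phi,b$ at the indices involved.

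A *walk algorithm* observes one or more independent trajectories of $P$, started from $\xi$, with lengths fixed in advance. A *row algorithm* uses (a), (b) and (d) adaptively. A *row-column algorithm* may also use (c). For a given class and type of algorithm, $e_N(f)$ is the infimum of the errors that can be guaranteed, with probability at least $2/3$ on every system, using at most $N$ queries.

The domain $\{|z|<\rho\}\setminus E$ has a conformal map $\Psi$ onto an annulus $\{1<|w|<R\}$, with outer boundaries corresponding. Let
$$\omega(z)=\frac{\ln|\Psi(z)|}{\ln R},\qquad \Gamma_s=\{z:\omega(z)=s\}.$$
The harmonic function $\omega$ has boundary values $0$ on $E$ and $1$ on the circle $\Gamma_1=\{|z|=\rho\}$. Each $\Gamma_s$, $0<s\le1$, is an analytic curve surrounding $E$. The maximum principle gives the two-constants inequality for polynomials:
$$|q(z)|\le\|q\|_E^{1-\omega(z)/s}\,\|q\|_{\Gamma_s}^{\omega(z)/s},\qquad \omega(z)\le s. \tag{4}$$

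Our bounds are expressed through
$$\mathcal K_s(f,\eta)=\inf_{p\ \text{polynomial}}\big\{\|f-p\|_E+\eta\|p\|_{\Gamma_s}\big\}.$$
By symmetry under conjugation, real and complex polynomials give the same infimum. For $\eta,a\in(0,1]$, this is a norm in $f$, and
$$\eta\|f\|_E\le\mathcal K_s(f,\eta)\le\|f\|_E,\qquad \mathcal K_s(f,a\eta)\ge a\,\mathcal K_s(f,\eta). \tag{5}$$

## 3 Main Results

We will show that in the self-adjoint class, $e_N(f)$ equals $\mathcal K_s(f,N^{-1/2})$ up to logarithmic factors. For walk algorithms $s=1$, and for adaptive algorithms $s=1/2$.

### 3.1 Some Properties of Polynomials and Walks

For $q(x)=\sum_{k=0}^Kc_kx^k$, put $|q|_\rho=\sum_k|c_k|\rho^k$. Cauchy's estimate gives $|q|_\rho\le(K+1)\|q\|_{\Gamma_1}$. Along a trajectory from $i_0=i$, form
$$W=\sum_{k=0}^Kc_k\,b(i_k)\prod_{t<k}\frac{a_{i_ti_{t+1}}}{p_{i_ti_{t+1}}}. \tag{6}$$
Then $\mathbb EW=(q(A)b)(i)$ and $|W|\le|q|_\rho$. Queries of type (c) give an estimate of $(q(A^*)\phi)(i)$ with the same bound.

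We need polynomials that grow at the rate permitted by (4). The construction is that of Faber, adapted to a doubly connected domain as in [Ero68].

**Lemma 3.1.** *Fix $s_0\in(0,1)$. There are polynomials $F_0=1,F_1,F_2,\ldots$ such that $\deg F_\ell\le C\ell$, $\|F_\ell\|_E\le C(\ell+1)^2$, and*
$$cR^{\ell\omega(z)}\le|F_\ell(z)|\le CR^{\ell\omega(z)}\qquad\text{if } s_0\le\omega(z)\le1.$$
*The constants may depend on $s_0$.*

*Proof.* For the disc, take $F_\ell(z)=(z/\sigma)^\ell$. For the interval, reflection extends $\Psi$ analytically past a circle of radius $\rho_1>\rho$. Define
$$\widetilde F_\ell(x)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho_1}\frac{\Psi(z)^\ell}{z-x}\,dz.$$
For large $\ell$, move the contour to the ellipse on which the Green function of $\mathbb C\setminus E$ equals $1/\ell$. This ellipse is at distance at least $c/\ell^2$ from $E$. By the maximum principle, $\omega$ is at most a constant times the Green function, so $|\Psi|^\ell\le C$ on the ellipse.

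It follows that $\|\widetilde F_\ell\|_E\le C\ell^2$. If $\omega(x)\ge s_0$, the contour crosses $x$, and the residue gives $|\widetilde F_\ell(x)-\Psi(x)^\ell|\le C$.

The $k$th Taylor coefficient of $\widetilde F_\ell$ is at most $C^\ell\rho_1^{-k}$ in modulus. Truncation at a suitable degree $O(\ell)$ therefore changes the function by at most $1$ on $|x|\le\rho$. Use this truncation for large $\ell$, and set $F_\ell=1$ for the finitely many remaining values. □

The next lemma is the adaptive part of our algorithm. Multiplying two single draws can give a second moment of order one even when both means are small. Sequential sampling removes this loss at a logarithmic cost.

**Lemma 3.2.** *Suppose independent draws are available from two distributions on $[-1,1]$, with means $\mu_1,\mu_2$. For each integer $L\ge1$, there is an unbiased estimator of $\mu_1\mu_2$ that uses at most $4(L+1)$ draws on average and has second moment at most*
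$$CL(\mu_1^2+\mu_2^2+2^{-L}).$$

*Proof.* Put $\tau=4\sqrt L$. At stage $\ell=0,\ldots,L$, let $M=2^\ell$ and compute a pilot average of $M$ fresh draws from each distribution. Then proceed as follows.

- If either average has modulus at least $2\tau/\sqrt M$, or if $\ell=L$, compute two new averages of $M$ draws each. Return $M$ times their product.
- Otherwise, go to the next stage with probability $1/2$, and return zero with probability $1/2$.

The expected cost of each stage is at most $4$. Imagine all pilots drawn in advance, and let $M_*$ be the value of $M$ at the first stage satisfying the first condition. Given the pilots, this stage is reached with probability $1/M_*$. The estimator is therefore unbiased. With $a=\max(|\mu_1|,|\mu_2|)$, its second moment is at most
$$\mathbb E\big[M_*(a^2+1/M_*)^2\big]=\mathbb E\big[(M_*a^2+1)(a^2+1/M_*)\big].$$

By Hoeffding's inequality, all pilot errors are at most $\tau/\sqrt M$, except with probability $4(L+1)e^{-8L}\le4^{-L}$. The exceptional event contributes at most $4\cdot2^{-L}$.

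Outside that event, stopping before stage $L$ implies $a\ge\tau/\sqrt{M_*}$. Hence $1/M_*\le a^2+2^{-L}$ in all cases. If $M_*>1$, failure to stop at the preceding stage gives $M_*a^2\le18\tau^2$. The last inequality is trivial if $M_*=1$. These bounds prove the lemma. □

**Lemma 3.3.** *Let $q_1,q_2$ be complex polynomials of degree at most $K$, with $\|q_j\|_E\le\delta$ and $|q_j|_\rho\le\Delta$, where $0<\delta\le\Delta$. Put $L=1+\lceil2\log_2(\Delta/\delta)\rceil$. A row-column algorithm can estimate $\langle\phi,q_1(A)q_2(A)b\rangle$ without bias, with expected cost at most $C(K+1)L$ and second absolute moment at most $CL\delta^2\Delta^2$. In the self-adjoint class, a row algorithm suffices.*

*Proof.* Splitting the coefficients into real and imaginary parts reduces the claim to real polynomials. Draw $i$ from $\xi$. The walk estimates (6), divided by $\Delta$, lie in $[-1,1]$ and have means
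$$\mu_1(i)=(q_1(A^*)\phi)(i)/\Delta,\qquad \mu_2(i)=(q_2(A)b)(i)/\Delta.$$
Apply Lemma 3.2 and multiply its output by $\Delta^2$. The result is unbiased. By (3), $\sum_i\xi_i\mu_j(i)^2\le\delta^2/\Delta^2$, which gives the moment bound. If $A=A^*$, both walks can use row queries. □

### 3.2 Upper Bounds

**Theorem 3.1.** *For every $f$,*
$$e_N(f)\le(\ln N)^C\,\mathcal K_s(f,N^{-1/2})$$
*in each of the following cases:*

*(i) $s=1$, for walk algorithms in either class;*

*(ii) $s=1/2$, for row-column algorithms in either class and for row algorithms in the self-adjoint class.*

*Proof.* By (3), it suffices to estimate $\langle\phi,p(A)b\rangle$ within $(\ln N)^CN^{-1/2}\|p\|_{\Gamma_s}$ for an arbitrary real polynomial $p$.

(i) Let $q$ be the Taylor truncation of $p$ at degree $K=\lceil C\ln N\rceil$. Cauchy's estimate gives
$$\|p-q\|_E\le\|p\|_{\Gamma_1}/N,\qquad |q|_\rho\le(K+1)\|p\|_{\Gamma_1}.$$
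Average $\phi(i_0)W$ over $\lfloor N/(K+1)\rfloor$ independent walks and apply Chebyshev's inequality.

(ii) For $z\in\Gamma_{1/2}$, put $h_\ell(x)=F_\ell(x)/F_\ell(z)$. Since $h_0=1$,
$$\frac1{z-x}=\sum_{\ell<K}\big(h_\ell(x)+h_{\ell+1}(x)\big)\,\frac{h_\ell(x)-h_{\ell+1}(x)}{z-x}+\frac{h_K(x)^2}{z-x}. \tag{7}$$
Choose $K=\lceil C\ln N\rceil$ so that the remainder is at most $1/N$ on $E$, uniformly in $z$.

Both factors in each summand are polynomials in $x$, because $h_\ell(z)=1$. The curve $\Gamma_{1/2}$ is at positive distance from $E$ and from $\Gamma_1$. By Lemma 3.1, the two factors have degree $O(K)$ and satisfy the conditions of Lemma 3.3 with
$$\delta=CK^2R^{-\ell/2},\qquad \Delta=CK^2R^{\ell/2}.$$
The powers of $R$ cancel in $\delta\Delta$. Hence the sum in (7), evaluated at $A$ and paired with $\phi,b$, has an unbiased estimator whose expected cost and second moment are at most $(\ln N)^C$.

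Now use Cauchy's formula,
$$p(A)=\frac1{2\pi\mathrm i}\oint_{\Gamma_{1/2}}p(z)(zI-A)^{-1}\,dz.$$
Draw $z$ uniformly by arc length, multiply the preceding estimator by the corresponding integration weight, and take its real part. The result has bias at most $C\|p\|_{\Gamma_{1/2}}/N$ and second moment at most $(\ln N)^C\|p\|_{\Gamma_{1/2}}^2$.

Average $\lfloor N/(\ln N)^C\rfloor$ independent copies, with the exponent chosen so that the expected cost is at most $N/10$. Abort if the budget is exceeded. Markov's and Chebyshev's inequalities complete the proof. □

**Remark 3.1.** The estimator in (i) replaces the coefficients $\lambda^k$ of an eligibility trace by the coefficients of $q$. If $P$ has norm bounded away from one on mean-zero vectors, the estimator can instead be averaged along a single stationary trajectory. Its summands involve $K+1$ consecutive indices and their covariances then decay geometrically, so the same bound holds. □

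### 3.3 From Gaussian Forests to Linear Systems

A *Gaussian model* consists of a permutation $\pi$ of $\{1,\ldots,m\}$, numbers $t_l\in[-\theta,\theta]$, and vectors $u,v\in\Re^m$ of Euclidean norm at most $2$. The first two coordinates are reserved for noise: $\pi$ fixes them, and
$$t_1=t_2=0,\qquad (u_1,u_2)=(1,0),\qquad (v_1,v_2)=(0,1).$$
Define the matrix $B$ by $(BX)_l=t_lX_{\pi(l)}$.

An *explorer* grows a forest, one vertex at a time. Each new vertex receives an independent standard Gaussian vector $g$ and carries a hidden vector. A root carries $g$ itself. A child of a vertex carrying $X$ carries $Y$, where
$$Y_l=t_lX_{\pi(l)}+\sqrt{1-t_l^2}\,g_l\quad\text{(row child)},\qquad Y_{\pi(l)}=t_lX_l+\sqrt{1-t_l^2}\,g_l\quad\text{(column child)}.$$
At a vertex carrying $X$, the explorer observes $(u'X,\epsilon\,v'X)$. The sign $\epsilon=\pm1$ is fixed and unknown.

Explorers have the same three types as algorithms. A walk explorer grows fixed paths of row children. A row explorer chooses roots and row children adaptively. A row-column explorer may also choose column children.

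We call a model *hard* for a type if, for every explorer of that type using at most $2N$ vertices, the relative entropy between its transcripts under $\epsilon=1$ and $\epsilon=-1$ is at most $1/50$. Write $f_\lambda(x)=1/(1-\lambda x)$.

**Proposition 3.1.** *Suppose a Gaussian model is hard for a given type. Work in the self-adjoint class if $\pi$ is the identity, and in the general class otherwise. Put*
$$\varepsilon=\frac{c\,|u'f(\rho B')v|-C\|f\|_EN^{-2}}{\sqrt{\ln N}}.$$
*If $\varepsilon>0$, there is a family of systems with $|\langle\phi,f(A)b\rangle|\ge\varepsilon$ on which no $N$-query algorithm of that type determines the sign of this quantity with probability $2/3$.*

*In these systems, $\xi$ is uniform, $\phi(i)=\pm1$, and $|A|=\rho P$. If $f=f_\lambda$ for a fixed $\lambda<1/\sigma$ and $m=O(\ln N)$, their dimension satisfies $\ln n=O(\ln^2N)$.*

The construction uses three familiar devices: signed matrices as the odd parts of double covers [BL06], random Cayley graphs [AR94], and random labels that make exploration look like the growth of a tree [CCD+03].

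*Proof.* **Step 1: a finite chain.** Let $M$ be a large even integer. Partition $\Re$ into $M$ intervals of equal standard Gaussian probability. For a standard Gaussian pair with correlation $t$, let $T_t$ be the transition matrix from the cell of the first variable to the cell of the second. It is symmetric and commutes with negation of cells. Its norm on mean-zero functions is at most $|t|$, the maximal correlation of the pair.

Mix $T_t$ with the uniform transition matrix, giving the latter weight $1/M$. Round the off-diagonal entries down to multiples of $M^{-3}$ and put the remainders on the diagonal. Call the result $\widehat T_t$. Rounding changes the matrix by at most $2M^{-2}$ in norm. For $M\ge2/\theta$, therefore, $\widehat T_t$ has the same symmetries and has norm at most $\theta$ on mean-zero functions. Its rows are within $2/M$ of those of $T_t$ in total variation.

On the set $\mathcal T$ of $m$-tuples of cells, define
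$$\widehat P(x,y)=\prod_l\widehat T_{t_l}(x_{\pi(l)},y_l).$$
This matrix is doubly stochastic, commutes with negation, and has norm at most $\theta$ on mean-zero functions. It is symmetric when $\pi$ is the identity.

**Step 2: a signed matrix.** Represent $\widehat P(x,y)$ by $M^{3m}\widehat P(x,y)$ numbered arcs from $x$ to $y$. Put the arcs $(x,y,k)$ and $(-x,-y,k)$ in one class. If $\pi$ is the identity, put their reversals in the same class. There are at most $M^{4m}$ classes.

Let $G$ be a vector space over the two-element field with $M^{20m}\le|G|\le2M^{20m}$. Assign $J=\lceil C\ln|G|\rceil$ elements of $G$ to each class so that:

- (i) no nonempty collection of at most four assigned elements sums to zero;
- (ii) every nontrivial character of $G$ has average at most $\theta$ in modulus over the elements of each class.

Independent uniform choices violate (i) with probability at most $4(M^{4m}J)^4/|G|$. They violate (ii) with probability at most $2|G|M^{4m}e^{-J\theta^2/2}$. Thus an assignment exists for large $M$.

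On $\mathcal T\times G$, join $(x,a)$ to $(y,a+\gamma)$ for every arc from $x$ to $y$ and every element $\gamma$ of its class. All in-degrees and out-degrees equal $D=M^{3m}J$.

Decompose the walk operator of this graph by characters of $G$. The trivial character gives $\widehat P$. By (ii), every other block is bounded entrywise in modulus by $\theta\widehat P$. Hence the operator has norm at most $\theta$ on all mean-zero functions.

The indices of our system are the pairs $\{(x,a),(-x,a)\}$, so $n=M^m|G|/2$ and $M\le D\le n/M$. Label the indices by a uniformly random permutation, and choose a representative of each pair independently and uniformly. If the representative of $i$ is joined to a member of $j$, set
$$p_{ij}=1/D,\qquad a_{ij}=\pm\rho/D,$$
with the positive sign when that member is the representative of $j$. By (i), the $D$ arcs leaving a vertex lead to distinct indices, and likewise for entering arcs. All other entries are zero.

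The matrix $A/\rho$ represents the walk operator on functions odd in $x$, and $P$ represents it on even functions. Consequently $\|A\|\le\sigma$, and $P$ is irreducible with uniform $\xi$. If $\pi$ is the identity, $A$ is symmetric.

**Step 3: the quantity to be estimated.** Let $\bar x$ be the vector of Gaussian conditional means of the cells in $x$. For a representative $(x,a)$, define
$$\phi=\operatorname{sign}(u'\bar x),\qquad b=\epsilon\,\chi(v'\bar x)/\Lambda,\qquad \Lambda=C\sqrt{\ln N}.$$
Ties are broken by the sign of $\bar x_1$. The function $\chi$ clips to $[-\Lambda,\Lambda]$ and rounds toward zero to a multiple of $N^{-2}$. Both $\phi$ and $b$ are odd in $x$. Jensen's inequality and the Gaussian tail bound show that $\chi(v'\bar x)-v'\bar x$ has $L^2$ norm $O(N^{-2})$.

A standard Gaussian variable differs from its cell mean by $O(M^{-1/4})$ in $L^2$. Therefore $A$ maps the function $w'\bar x$ to $(\rho B'w)'\bar x$, with error $O(|w|M^{-1/4})$. For polynomial $f$, it follows that $f(A)$ maps $v'\bar x$ to $(f(\rho B')v)'\bar x$ with an error tending to zero as $M\to\infty$. By (3), the same holds for every $f$. For $f_\lambda$, the resolvent identity bounds this error by $O(M^{-1/4})$.

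For a standard Gaussian vector $X$,
$$\mathbb E[\operatorname{sign}(u'X)\,w'X]=\sqrt{2/\pi}\;u'w/|u|.$$
Replacing $X$ by its cell means changes this expectation by $O(|w|M^{-c})$, since $u'X$ has a bounded density. Thus, for large enough $M$,
$$\Lambda\langle\phi,f(A)b\rangle=\epsilon\sqrt{2/\pi}\;\frac{u'f(\rho B')v}{|u|}+O(\|f\|_EN^{-2}). \tag{8}$$
The left side does not depend on the labels or the representatives.

**Step 4: simulation by an explorer.** Call two indices neighbors if either entry between them is nonzero. Distinct indices have at most two common neighbors. To see this, let $\gamma,\tilde\gamma$ be the assigned elements leading from the two indices to a common neighbor. Their sum is fixed. If they differ, (i) determines them up to order, and each element determines its arc class. If they are equal, the two indices coincide.

Treat each new index named by the algorithm or drawn from $\xi$ as a root. Treat each index drawn in (b) or (c) as a child. At most $2N$ vertices arise. Declare a failure if a new vertex repeats an earlier index, or neighbors an earlier index other than its parent. Also declare a failure if a sampled arc has $y=\pm x$.

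The common-neighbor bound, the inequalities $M\le D\le n/M$, and the uniform noise coordinates bound the total failure probability by $CN^2/M$. Here an unseen label is generated by drawing a uniform index and failing if it has already appeared.

Until failure, the only nonzero entries among the observed indices belong to forest edges, together with their reversals when $\pi$ is the identity. Lift the forest to $\mathcal T\times G$, starting from the representatives of its roots. The cell vectors then follow $\widehat P$, or its transpose for column children. Each child's representative differs from its lift by a fresh fair sign. Hence all query answers can be generated from fresh labels, fresh signs, and the values of $\phi,b$ at the lifted vertices.

It remains to couple these values with the Gaussian model. With probability at least $0.99$, all Gaussian innovations have coordinates bounded by $C\sqrt{\ln(Nm)}$. Since $\theta<1$, the hidden vectors satisfy a bound of the same form. When $M$ exceeds a suitable power of $Nm$, cells meeting this range have width at most $w_0=(Nm)^C/M$.

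Moving a parent within its cells changes the law of its Gaussian child by at most $Cmw_0$ in total variation. We can therefore couple successive vertices so that the finite cell vectors are the cells of the Gaussian vectors, at a failure cost of $Cm(w_0+1/M)$ per vertex.

Given the past, $u'X$ and $v'X$ have bounded densities, because of the noise coordinates. Applying $\operatorname{sign}$ and $\chi$ to them thus gives the same values as using cell means, except with probability $C\sqrt m\,w_0N^2\Lambda$ per vertex.

Altogether, an explorer simulates the algorithm with failure probability at most $0.01+(Nm)^C/M\le0.05$. By hardness and Pinsker's inequality, the algorithm's transcripts for $\epsilon=\pm1$ are within $0.1+2(0.05)<1/3$ in total variation. Together with (8), this proves the claim about the sign.

For $f_\lambda$, all requirements are met with $M$ a fixed power of $Nm$, which gives the bound on $n$. □

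### 3.4 Lower Bounds

The following observation handles adaptivity.

**Lemma 3.4.** *Suppose an explorer observes $y_w^++z_w$ at vertex $w$ in one experiment, and $y_w^-+z_w$ in another. The $z_w$ are independent standard Gaussian pairs. The $y_w^\pm$ are functions of the current forest and of an auxiliary random element $U$, independent of the noise and of the explorer's randomization. If $|y_w^+-y_w^-|\le Y(U)$ for every forest with at most $2N$ vertices, then the relative entropy between the transcripts is at most $N\,\mathbb EY^2$.*

*Proof.* Condition on $U$ and on the explorer's randomization. Given the past, the next observation contributes $|y_w^+-y_w^-|^2/2$ to the chain rule for relative entropy. Sum these contributions and discard the conditioning variables. □

**Theorem 3.2.** *In the self-adjoint class, every continuous $f:[-\sigma,\sigma]\to\Re$ satisfies*
$$c(\ln N)^{-4}\,\mathcal K_s(f,N^{-1/2})\le e_N(f)\le(\ln N)^C\,\mathcal K_s(f,N^{-1/2}),$$
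*with $s=1$ for walk algorithms and $s=1/2$ for row or row-column algorithms. The constants do not depend on $f$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, put
$$K=\left\lceil\frac{\ln N}{\ln(1/\theta)}\right\rceil,\qquad \eta=c_0N^{-1/2}(\ln N)^{-7/2},$$
where $c_0$ is a small constant.

Apply the Hahn–Banach theorem to the norm $\mathcal K_s(\cdot,\eta)$. It gives a signed measure $\nu$ on $E$ with total variation at most $1$ such that
$$\int f\,d\nu=\mathcal K_s(f,\eta),\qquad \Big|\int p\,d\nu\Big|\le\eta\|p\|_{\Gamma_s}\quad\text{for real $p$ with }\deg p\le2K+2. \tag{9}$$
Only finitely many integrals matter here. By Carathéodory's theorem, we may take $\nu$ to have $O(K)$ atoms.

Let $\mu_0$ be uniform on the $K+1$ Chebyshev nodes of $E$. Discrete orthogonality of the Chebyshev polynomials gives
$$\|q\|_E^2\le(2K+1)\int q^2\,d\mu_0\qquad\text{for real $q$ with }\deg q\le K. \tag{10}$$
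Set $\mu=2|\nu|+\mu_0$.

We construct a Gaussian model with $\pi$ the identity. Besides the noise coordinates, each atom $x$ of $\mu$ receives two coordinates with $t_l=x/\rho$. On this pair, set
$$u=\sqrt{\mu(x)}\,(1,0),\qquad v=\sqrt{\mu(x)}\,\big(\beta_x,\sqrt{1-\beta_x^2}\big),\qquad \beta_x=\nu(x)/\mu(x).$$
Then $|u|,|v|\le2$, $m=O(\ln N)$, and $u'f(\rho B')v=\int f\,d\nu$. By Proposition 3.1 and (5), it suffices to prove that this model is hard.

**Walk explorers.** The observations are jointly Gaussian, with covariance matrices $\Sigma_\pm\succeq I$. These differ only in the covariances between first and second components. At distance $k$ along a path, those covariances are $\pm\int(x/\rho)^k\,d\nu$. They are bounded by $\eta$ for $k\le K$, by (9), and by $\theta^k$ for all $k$. The sum of the two relative entropies is therefore
$$\tfrac12\operatorname{tr}\big[(\Sigma_+-\Sigma_-)\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\Sigma_+^{-1}\big]\le\tfrac12\|\Sigma_+-\Sigma_-\|_{\rm F}^2\le CNK\eta^2\le\tfrac1{50},$$
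where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

**Adaptive explorers.** Row and column children have the same law in this model. Remove the two noise coordinates, and let $U_w(j)\in\Re^2$ be the contribution of the innovation at $w$ to the observation at any descendant $j$ levels below $w$. Each observation is a sum of such contributions from the vertex and its ancestors, plus fresh standard Gaussian noise.

List the first components of $U_w(0),\ldots,U_w(K)$, followed by the second components. Their covariance matrix is
$$\begin{pmatrix}H&\epsilon V\\ \epsilon V&H\end{pmatrix},\qquad H_{jk}=\int(x/\rho)^{j+k}\psi\,d\mu,\qquad V_{jk}=\int(x/\rho)^{j+k}\psi\,d\nu.$$
Here $\psi=1$ for a root and $\psi(x)=1-x^2/\rho^2$ for a child. We have $H\succ0$ and $-H/2\preceq V\preceq H/2$.

The sum and difference of the two lists, divided by $\sqrt2$, are independent, with covariances $H+\epsilon V$ and $H-\epsilon V$. Put $S_\pm=(H\pm V)^{1/2}$. Generating both hypotheses from common standard Gaussian vectors couples them with mean squared distance $2\|S_+-S_-\|_{\rm F}^2$. This is the square-root coupling familiar from the Bures–Wasserstein distance [BJL19].

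To bound this distance, let $S=S_++S_-$ and $Z=S_+-S_-$. Then $SZ+ZS=4V$. Operator monotonicity of the square root gives $S\succeq H^{1/2}$. Solving for $Z$ in an eigenbasis of $S$, and using $(a+a')^2\ge4aa'$, yields
$$\|Z\|_{\rm F}^2\le4\operatorname{tr}(S^{-1}VS^{-1}V)\le4\operatorname{tr}(H^{-1/2}VH^{-1/2}V). \tag{11}$$

Let $e_0,\ldots,e_K$ be orthonormal eigenvectors of $H$, with eigenvalues $h_j$. Define $q_j(x)=\sum_ke_j(k)(x/\rho)^k$. Then $\|q_j\|_{\Gamma_1}^2\le K+1$. Since $\psi\ge1-\theta^2$ on $E$, (10) gives $\|q_j\|_E^2\le CKh_j$. By (4),
$$\|q_j\|_{\Gamma_{1/2}}^2\le\|q_j\|_E\,\|q_j\|_{\Gamma_1}\le CK\sqrt{h_j}.$$
Applying (9) to $q_jq_k\psi$ gives
$$(e_j'Ve_k)^2\le C\eta^2K^2\sqrt{h_jh_k}.$$
The eigenvalues cancel in (11), leaving $\|Z\|_{\rm F}^2\le C\eta^2K^4$.

Extend the coupling to all $j>K$ by drawing the remaining contributions independently from their conditional laws. The coupling is jointly Gaussian, and
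$$\big(\mathbb E|U_w^+(j)-U_w^-(j)|^2\big)^{1/2}\le\begin{cases}C\eta K^2,&j\le K,\\ C\theta^j,&j>K.\end{cases}$$

Draw in advance $2N$ independent coupled sequences for roots and $2N$ for children, and assign a fresh one to each new vertex. Whatever forest is grown, the noiseless observations differ by at most
$$Y=\sum_{j\ge0}\max_w|U_w^+(j)-U_w^-(j)|.$$
The Gaussian maximal inequality and Minkowski's inequality give $\mathbb EY^2\le C\eta^2K^6\ln N$. By Lemma 3.4, the relative entropy is at most $Cc_0^2\le1/50$. □

## 4 Applications and Extensions

We return to equation (1). Assume $\sigma<1$, $0<\lambda\le1$ and $\lambda\rho>1$. Allow at most $d$ features, each bounded by $1$, with $\Phi'\Xi\Phi\succeq\kappa I$ for a fixed $\kappa\in(0,1]$. Constants may now depend also on $\lambda,d,\kappa$. The minimax error for $r^*$ is defined as before, using Euclidean distance.

### 4.1 The Projected Equation for Self-Adjoint Matrices

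The value $\omega_*=\omega(1/\lambda)$ is given by (2). This is immediate for the disc. For the interval, the differential defining $\mathcal J$ is purely imaginary along $E$ and along $|z|=\rho$. Hence $\operatorname{Re}\mathcal J(z)/\mathcal J(\rho)$ is harmonic with the boundary values of $\omega$.

**Lemma 4.1.** *In either class, for $s\in\{1/2,1\}$ and small $\eta$,*
$$c\,\eta^{\min\{1,\omega_*/s\}}\le\mathcal K_s(f_\lambda,\eta)\le C\ln^2(1/\eta)\,\eta^{\min\{1,\omega_*/s\}}.$$

*Proof.* Use Lemma 3.1 with $s_0=\min\{\omega_*,1/2\}$ and $\ell=\lceil\ln(1/\eta)/(s\ln R)\rceil$. The function
$$p(x)=f_\lambda(x)\big(1-F_\ell(x)/F_\ell(1/\lambda)\big)$$
is a polynomial, and $\|f_\lambda-p\|_E\le C\ell^2\eta^{\omega_*/s}$.

If $\omega_*\ne s$, then $\|p\|_{\Gamma_s}\le C(1+\eta^{\omega_*/s-1})$. If $\omega_*=s=1/2$, use the curve $\Gamma_{s+1/\ell}$, whose distance from $1/\lambda$ is at least $c/\ell$. The maximum principle then gives $\|p\|_{\Gamma_s}\le C\ell$. This proves the upper bound.

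For $\omega_*\ge s$, the lower bound follows from (5). Otherwise, take any polynomial $p$ and put $a=\|f_\lambda-p\|_E+\eta\|p\|_{\Gamma_s}$, so that $a\ge c\eta$. The polynomial $q(x)=1-(1-\lambda x)p(x)$ satisfies
$$q(1/\lambda)=1,\qquad \|q\|_E\le Ca,\qquad \|q\|_{\Gamma_s}\le Ca/\eta.$$
By (4), $1\le Ca\eta^{-\omega_*/s}$. □

**Theorem 4.1.** *In the self-adjoint class, up to powers of $\ln N$, the minimax error for $r^*$ is $N^{-\omega_{\rm sa}/2}$ for walk algorithms and $N^{-\min\{\omega_{\rm sa},1/2\}}$ for row or row-column algorithms. The lower bounds hold with one feature and $\ln n=O(\ln^2N)$.*

*Proof.* We have
$$(I-\lambda A)^{-1}(A-I)=\frac{(1-\lambda)f_\lambda(A)-I}{\lambda}=(1-\lambda)Af_\lambda(A)-I.$$
By the first identity, Theorem 3.1 and Lemma 4.1 estimate every entry of $\bar b,\bar C$ at the stated rate. Medians of a constant number of repetitions give simultaneous accuracy.

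In the second identity, $\|(1-\lambda)Af_\lambda(A)\|\le(1-\lambda)\sigma/(1-\lambda\sigma)<1$. Thus $r'\bar Cr\le-c|r|^2$ for all $r$, so $\bar C^{-1}$ and $r^*$ are uniformly bounded. Solving the estimated equation preserves the rate.

For the lower bound, use the systems in the proof of Theorem 3.2 with the single feature $\phi$. There $\Phi'\Xi\Phi=1$ and $-2\le\bar C<0$. Hence $r^*$ has the sign of $\bar b$, and $|r^*|\ge|\bar b|/2$. Proposition 3.1 shows that this sign cannot be determined, and Lemma 4.1 gives the required size of $\bar b$. □

### 4.2 Extension to General Contractions

Without self-adjointness, adaptive row sampling does not improve the exponent. Access to columns does.

**Theorem 4.2.** *In the general class, up to powers of $\ln N$, the minimax error for $r^*$ is $N^{-\omega_{\rm g}/2}$ for walk or row algorithms and $N^{-\min\{\omega_{\rm g},1/2\}}$ for row-column algorithms. The lower bounds hold with one feature and $\ln n=O(\ln^2N)$. In particular, row-column algorithms attain the exponent $1/2$ if and only if $\lambda^2\sigma\rho\le1$.*

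*Proof.* The upper bounds, and the passage between $\bar b$ and $r^*$, are as in Theorem 4.1. A lower bound with exponent $1/2$ follows from the self-adjoint subclass and (5).

For the remaining bounds, take a Gaussian model whose coordinates, apart from the two noise coordinates, are labeled $[0],\ldots,[k]$. Let $\pi[l]=[l-1]$ cyclically, with $t_{[0]}=0$ and $t_{[l]}=\theta$ for $l\ge1$. On these coordinates, let $u$ select $[0]$ and $v$ select $[k]$. Then
$$u'f_\lambda(\rho B')v=(\lambda\sigma)^k=\theta^{k\omega_{\rm g}}. \tag{12}$$

Fix $l_*\in\{1,\ldots,k\}$. Negating coordinates $[l_*],\ldots,[k]$ shows that changing $\epsilon$ has the same effect on the observations, in law, as negating $t_{[l_*]}$. Couple the original and modified models by common innovations.

Expand an observation backward through the ancestors of its vertex. Each step moves by one position among $[0],\ldots,[k]$ and contributes a factor of modulus $\theta$. The expansion ends at a root or at the zero link. A term differs between the models only if it crosses the link between $[l_*-1]$ and $[l_*]$.

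For row explorers, choose $l_*=1$. Coordinate $[0]$ is always fresh, and a crossing from $[k]$ needs $j_0=k$ steps. For row-column explorers, take $k$ even and $l_*=k/2$. A crossing from either end needs at least $j_0=k/2$ steps.

In both cases, the noiseless observations differ by at most $C\theta^{j_0}$ times the largest modulus of an innovation coordinate. Lemma 3.4 bounds the relative entropy by $CN\theta^{2j_0}\ln(Nk)$. The model is therefore hard for some $k=O(\ln N)$ with $\theta^{j_0}$ of order $(N\ln N)^{-1/2}$.

The quantity (12) is then of order $(N\ln N)^{-\omega_{\rm g}/2}$ for row explorers and $(N\ln N)^{-\omega_{\rm g}}$ for row-column explorers. Proposition 3.1 gives the lower bounds. Finally, $\omega_{\rm g}\ge1/2$ is equivalent to $\lambda^2\sigma\rho\le1$. □

**Remark 4.1.** Since $\phi(i)=\pm1$ in the hard systems, conjugating $A$ by $\operatorname{diag}(\phi)$ and multiplying $b$ by the same matrix turns the feature into the constant $1$. Queries to the new system can be simulated from the old one. For $\lambda=1$, the lower bounds thus apply even to estimating the average component of the solution of $x=Ax+b$. □

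## 5 Discussion

The condition on $\lambda|A|$ in [Yu10] marks the limit of the Monte Carlo rate for trajectory methods on the systems constructed here, where $|A|=\rho P$. Beyond it, contractions can still be solved at a polynomial rate independent of dimension. With access to rows and columns, the boundary of the Monte Carlo rate moves from $\Gamma_1$ to $\Gamma_{1/2}$. Our estimator branches at only one index in each tree, and the lower bounds show that more elaborate branching cannot improve the exponent.

These are worst-case results over the classes of Section 2. The hard systems for the projected equation have $\ln n=O(\ln^2N)$, so allowing factors polynomial in $\ln n$ would not change the exponents. Their rows, however, have many nonzero entries. Bounded sparsity, other structure in $A$, or a budget comparable to $n$ may permit better rates.

The optimal exponent under a fixed sparsity bound is not determined here, nor are the exact logarithmic factors. Our estimators also use a known bound $\sigma$, and it would be useful to attain the same rates without it.
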